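# Rounds Versus Bits for Distributed M-Estimators: Sharp Constants Under Isotropy and a Finite-Rank Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits workers must upload to locate a pooled M-estimator to accuracy $\epsilon$ in $R$ simultaneous rounds. The dimension, $R$ and the number $m\ge2$ of workers are fixed. Workers may hold different distributions near a regular reference law, and the loss is smooth, with bounded derivatives of locally constant rank. Under an isotropy condition, the optimal cost per worker is $\{\Gamma_R+o(1)\}\log_2(1/\epsilon)$, where $\Gamma_R$ is given by an explicit linear program. The lower bound covers arbitrary randomized protocols with free broadcasts. For principal subspaces and least squares, $\Gamma_R=d+(r-d)/R$, where $d$ is the parameter dimension and $r$ counts the moments that determine the risk. Without isotropy, $O(\log(1/\epsilon))$ bits suffice in a fixed number of rounds if and only if finitely many moments determine the risk locally. For heterogeneous workers, both results give communication thresholds for root-$N$ confidence regions.

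## 1 Introduction

A principal subspace of distributed data can be computed from one upload of second moments or from many exchanges of short gradient messages. An intrinsic mean on a sphere appears to offer only the second option. Choosing a protocol requires knowing how many bits an additional round can save, and which estimators can be computed with both few rounds and few bits.

Distributed inference supplies many procedures. Approximate Newton and surrogate likelihood methods combine pooled scores with local curvature (Shamir et al., 2014; Jordan et al., 2019). One-shot methods aggregate local eigenspaces (Fan et al., 2019) or sufficient statistics (Alsulaimawi, 2026). On manifolds, Anonymous (2026) splits the error of one round into a Hessian-estimation term and a nonlinear remainder. That paper also shows that scores and Hessians recover a principal subspace exactly, and compares the byte counts of particular one- and two-round protocols. Its analysis leaves open whether the two error terms constrain every protocol, what the best trade-off is, and what makes principal component analysis (PCA) special.

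Existing lower bounds mostly concern the two ends of the trade-off. With unrestricted rounds, well-conditioned problems in fixed dimension cost $\Theta(\log(1/\epsilon))$ bits per worker (Tsitsiklis and Luo, 1987; Alistarh and Korhonen, 2021). Zhang et al. (2013) and Vempala et al. (2020) bound total communication for estimation and regression. Limits of a single round appear in Dagan and Feldman (2020) and Salehkaleybar et al. (2021). Arjevani and Shamir (2015) treat unrestricted one-round protocols and structurally restricted multi-round algorithms. Exact counts are known for some algebraic problems when messages are differentiable real functions (Abelson, 1980; Luo and Tsitsiklis, 1991). We know of no earlier sharp bit constant for a given number $R\ge2$ of rounds, even for least squares.

The obstacle is that the inputs consistent with a binary message can form an arbitrary measurable set, on which Taylor expansion says little. We attach to each such set a convex *tangent body*, defined by polynomial inequalities, whose volume is typically at least a constant times that of the set. After a small refinement of the transcript, one can differentiate along these bodies. This shows that every protocol obeys the error recursion of a Taylor method: an undisclosed $q$th derivative, applied $q-1$ times to the previous error, contributes to the next error. Volume estimates turn the recursion into a count of bits.

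Let $h_q$ be the number of new independent statistics among the $q$th derivatives of the loss. Under the regularity and isotropy conditions of Section 2, the optimal number of bits per worker, per bit of accuracy, is

$$\Gamma_R=\inf_{0=s_0\le s_1\le\dots\le s_R=1}\ \sum_{q\ge1}h_q\max_{1\le t\le R}\{s_t-(q-1)s_{t-1}\}.\tag{1.1}$$

For rank-three PCA in dimension twenty, this is $51+158/R$. Without isotropy the constant can be smaller, but it is still finite exactly when $\sum_qh_q<\infty$. Hence, if any fixed number of rounds permits logarithmic messages, one round does. The lower bounds concern workers whose distributions may differ, although the differences used in the proof tend to zero.

Section 2 sets out the model, a protocol and examples. Section 3 states the results, and the appendices contain all proofs.

## 2 Methodology

### 2.1 Target and common coordinates

Let $\mathcal M$ be a smooth $d$-dimensional Riemannian manifold and $\ell(\theta;z)$ a loss, measurable in $z\in\mathcal Z$. We work in one chart, on a closed ball $\Theta\subset\mathbb R^d$ centered at zero. Coordinate and geodesic distances are equivalent there, so either gives the same leading constants. Subtracting a function of $z$, we assume $\ell(0;z)=0$.

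Write $F_P(\theta)=\mathbb E_P\,\ell(\theta;Z)$. Worker $j\in\{1,\dots,m\}$ holds a distribution $P_j$, for example its empirical distribution. The target is

$$\theta_\star=\operatorname*{arg\,min}_{\theta\in\Theta}\frac1m\sum_{j=1}^mF_{P_j}(\theta).$$

### 2.2 Local regularity

**Assumption 2.1** (Smooth loss and regular target)**.** Each $\ell(\cdot;z)$ is $C^\infty$ near $\Theta$, and each partial derivative is bounded on $\Theta\times\mathcal Z$. A reference law $P_\circ$ has risk $F_\circ$ with $\nabla F_\circ(0)=0$ and $\nabla^2F_\circ(0)\succ0$.

Let $\mathcal V$ be the linear span of the differences $\ell(\cdot;z)-\ell(\cdot;z')$. For $\phi\in\mathcal V$, set $J_q(\theta)\phi=(\nabla\phi(\theta),\dots,\nabla^q\phi(\theta))$, with $J_0=0$. Define

$$r_q(\theta)=\dim J_q(\theta)\mathcal V,\qquad \mathcal S_q(\theta)=\{\nabla^q\phi(\theta):\phi\in\mathcal V,\ J_{q-1}(\theta)\phi=0\}.$$

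Thus $\mathcal S_q(\theta)$ is a space of symmetric $q$-linear forms, which we give the Frobenius norm. Put $r_q=r_q(0)$ and $h_q=\dim\mathcal S_q(0)=r_q-r_{q-1}$. The *rank* of the loss is $r=\sum_qh_q\le\infty$.

**Assumption 2.2** (Constant rank)**.** We have $h_1=d$, and each function $r_q(\cdot)$ is constant on some neighborhood of zero.

A nonsingular score covariance implies $h_1=d$. The second requirement holds outside a meagre set of chart centers, since each $r_q(\cdot)$ is bounded, integer-valued and lower semicontinuous. The next condition is used only for the sharp constant.

**Assumption 2.3** (Isotropy)**.** In suitable linear coordinates, for every $q$, an orthonormal basis $f_1,\dots,f_{h_q}$ of $\mathcal S_q(0)$ satisfies

$$\sum_i\|f_i(v,\cdot,\dots,\cdot)\|^2=\frac{h_q}{d}\|v\|^2,\qquad v\in\mathbb R^d.\tag{2.1}$$

The left side does not depend on the basis. Finite rank means that finitely many moments determine the risk.

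**Proposition 2.4.** *Under Assumptions 2.1 and 2.2, if $r<\infty$, then $\Theta$ can be reduced so that $\dim\mathcal V=r$ and*

$$\ell(\theta;z)=\ell(\theta;z_0)+\sum_{a=1}^r\chi_a(z)\phi_a(\theta)\tag{2.2}$$

*with bounded statistics $\chi_a$. Conversely, any finite representation of this form near zero implies $r<\infty$.*

We make this reduction whenever $r<\infty$. We also take $\Theta$ and $\kappa>0$ so small that the functions within $2\kappa$ of $F_\circ$ in $C^2(\Theta)$ are uniformly strongly convex and have interior minimizers. Worker inputs range over

$$\mathcal P=\{P:\|F_P-F_\circ\|_{C^2(\Theta)}<\kappa\}.$$

### 2.3 Protocols and their cost

In each of $R$ rounds, all workers simultaneously upload self-delimiting binary reports. A report may be any measurable function of the worker's input, all earlier reports and a shared random seed. In particular, broadcasts are free. The coordinator computes $\widetilde\theta$ from the reports and the seed. The budget $B_j$ is the largest possible total length of worker $j$'s reports.

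Fix a success probability $\alpha\in(0,1]$. A protocol has *accuracy $\epsilon$* if

$$\mathbb P\{\|\widetilde\theta-\theta_\star\|\le\epsilon\}\ge\alpha\qquad\text{for all }P_1,\dots,P_m\in\mathcal P.$$

Let $\mathsf B_R(\epsilon)$ be the least average budget $m^{-1}\sum_jB_j$ of such a protocol, and write $L=\log_2(1/\epsilon)$.

### 2.4 Worker summaries and the $R$-round estimator

Suppose $r<\infty$ and choose $Q$ with $r_Q=r$. Then (1.1) is a finite linear program. Take a minimizing schedule $s$ and set $\delta_t=\epsilon^{s_t}$. Define $w_{q,0}=1$ and

$$w_{q,t}=\min_{1\le u\le t}\frac{\delta_u}{\delta_{u-1}^{q-1}},\qquad K_t(p)=\{\phi\in\mathcal V:\|\nabla^q\phi(p)\|\le w_{q,t},\ 1\le q\le Q\}.\tag{2.3}$$

The coordinator maintains an approximation $\widetilde F_j$ of each worker's risk. Initially $\widetilde F_j=F_\circ$ and the anchor is $p_0=0$. For a large constant $C$ and a small constant $c$, round $t$ proceeds as follows.

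1. All parties form the same minimal covering of $CK_{t-1}(p_{t-1})$ by translates of $cK_t(p_{t-1})$.
2. Worker $j$ reports the index of a translate containing $F_{P_j}-\widetilde F_j$.
3. The coordinator adds the center of that translate to $\widetilde F_j$. The new anchor $p_t$ minimizes $\sum_j\widetilde F_j$.

The output is $p_R$. When $Q=2$, the first round sends all $r$ moments to about $L/R$ bits, and each later round sends about $dL/R$ bits of score corrections. This case is a quantized preconditioned iteration, as in Alimisis et al. (2021).

### 2.5 Examples

Isotropy holds when $d=1$, and when every $\mathcal S_q(0)$ is either zero or the full space of symmetric forms. It also follows from symmetry. Suppose a group acts on $\mathcal Z$, acts transitively by isometries on $\mathcal M$, and has stabilizers that act irreducibly on tangent spaces. Then a globally smooth invariant loss, $\ell(g\theta;gz)=\ell(\theta;z)$, satisfies Assumptions 2.2 and 2.3 whenever it satisfies Assumption 2.1. Spheres and Grassmann manifolds have this structure.

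In the following examples, Euclidean observations range over a ball centered at the origin. Section A gives the verifications.

**Principal subspaces.** On $\mathrm{Gr}(D,k)$, with $\ell(U;z)=-\|U^{\mathsf T}z\|^2/2$, we have $d=k(D-k)$, $r=D(D+1)/2-1$ and $h_2=r-d$.

**Least squares.** With $d$ coefficients, $h_2=d(d+1)/2$ and $h_q=0$ for $q\ge3$.

**Fourth-moment directions.** On $S^d$, with $\ell(\theta;z)=-\langle\theta,z\rangle^4$, we have $h_q=\binom{d+q-1}{q}$ for $q\le4$ and $h_q=0$ otherwise.

**Infinite rank.** The logistic loss has $r=\infty$. So does squared geodesic distance on $S^d$, $d\ge2$, with observations in a spherical cap.

## 3 Theoretical Results

Throughout, the loss, $\mathcal P$, $m\ge2$, $R\ge1$ and $\alpha$ are fixed, and $\epsilon\to0$.

### 3.1 The sharp trade-off

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold and $r<\infty$.*

*(a) A deterministic $R$-round protocol attains accuracy $\epsilon$ with at most $\Gamma_RL+O(1)$ bits from each worker.*

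*(b) If Assumption 2.3 also holds, then*

$$\lim_{\epsilon\to0}\frac{\mathsf B_R(\epsilon)}{\log_2(1/\epsilon)}=\Gamma_R.\tag{3.1}$$

The limit depends on neither $m$ nor $\alpha$. Randomization, unequal budgets and nonlinear encodings therefore give no first-order saving.

In (1.1), $\epsilon^{s_t}$ is the error after round $t$. Reaching it from error $\epsilon^{s_{t-1}}$ requires the $q$th derivatives to $\{s_t-(q-1)s_{t-1}\}L$ bits. Each order is paid for once, at the highest precision any round requires. The orders $q=2$ and $q=3$ correspond to the Hessian-estimation term and the quadratic remainder in Anonymous (2026). Proposition D.1 shows that they constrain all protocols.

Part (b) can fail without isotropy. For $z\in[-1,1]^6$, take

$$\ell=\|\theta\|^2/2+z_1\theta_1+z_2\theta_1^2+z_3\theta_2+z_4\theta_2^2+z_5\theta_2^3+z_6\theta_2^4.$$

Here $(h_q)=(2,2,1,1)$ and $\Gamma_2=4$. Applying part (a) to the two coordinates separately gives the smaller constant $3/2+7/3=23/6$.

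### 3.2 The finite-rank dichotomy

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, if $r=\infty$, then $\mathsf B_R(\epsilon)/L\to\infty$ for every fixed $R$. Consequently, under these assumptions, the following are equivalent.*

*(i) $\mathsf B_R(\epsilon)=O(L)$ for some fixed $R$.*

*(ii) $\mathsf B_1(\epsilon)=O(L)$.*

*(iii) The loss has a finite representation (2.2) near zero.*

This parallels the classical characterization of exponential families by sufficient statistics of fixed dimension (Koopman, 1936). Here the messages need no continuity, may be interactive, and only have to approximate a minimizer.

The dichotomy fails for nondegenerate saddle points. Near a reference law with nonzero mean, $\ell=\theta_2(\theta_1-z)+e^{\theta_1z}$, $z\in[-1,1]$, has infinite rank. Yet its stationary point satisfies $\theta_1=\mathbb EZ$ and $\theta_2=-\mathbb E(Ze^{\theta_1Z})$, so two rounds and $2L+O(1)$ bits suffice.

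### 3.3 Asymptotic inference

Now let worker $j$ observe $n$ independent draws from an unknown $P_j\in\mathcal P$, and put $N=mn\to\infty$. Formula (1.1) gives $\Gamma_R=\infty$ when $r=\infty$.

**Corollary 3.3.** *Suppose Assumptions 2.1 and 2.2 hold.*

*(a) If $r<\infty$, an $R$-round protocol with $\{\Gamma_R/2+o(1)\}\log_2N$ bits per worker reproduces the centralized estimator up to $o_p(N^{-1/2})$ and its sandwich covariance up to $o_p(1)$, for all fixed $P_1,\dots,P_m\in\mathcal P$.*

*(b) Suppose Assumption 2.3 holds or $r=\infty$. Let $\gamma>0$ and $c<\gamma\Gamma_R$. Any regions $\mathcal C_N$ computed in $R$ rounds with average budget at most $c\log_2N$ satisfy*

$$\inf_{P_1,\dots,P_m\in\mathcal P}\mathbb P\{\theta_\star\in\mathcal C_N,\ \operatorname{diam}\mathcal C_N\le N^{-\gamma}\}\longrightarrow0.$$

For isotropic losses of finite rank, the threshold for root-$N$ inference is thus $(\Gamma_R/2)\log_2N$ bits per worker. Covariance estimation adds nothing to its leading term.

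### 3.4 Principal subspaces: rounds versus bits

If $h_q=0$ for $q\ge3$, equal increments minimize (1.1), and

$$\Gamma_R=d+\frac{r-d}{R}.\tag{3.2}$$

This is the case in which scores and Hessians determine the risk. The next proposition gives a geometric reason for it. Its proof adapts Kuiper's (1970) codimension bound for tight immersions.

**Proposition 3.4.** *Let a compact Lie group act transitively on $\mathcal M$. Let the loss be invariant, be smooth on $\mathcal M$ with bounded derivatives, and satisfy Assumption 2.1. If every local minimizer of every risk $F_P$ is global, then $h_q=0$ for $q\ge3$.*

Table 1: Exact values of the limit (3.1).

| Problem | $(h_1,h_2,\dots)$ | $R=1$ | $R=2$ | $R=3$ |
|---|---|---|---|---|
| PCA on $\mathrm{Gr}(20,3)$ | (51, 158) | 209 | 130 | 311/3 |
| PCA on $\mathrm{Gr}(6,2)$ | (8, 12) | 20 | 14 | 12 |
| Least squares, $d=10$ | (10, 55) | 65 | 75/2 | 85/3 |
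| Fourth moment on $S^2$ | (2, 3, 4, 5) | 14 | 7 | 5 |
| Intrinsic mean on $S^2$ | infinite rank | $\infty$ | $\infty$ | $\infty$ |

## 4 Concluding Remarks

For regular isotropic losses, the numbers of independent derivatives of each order determine the value of a communication round. Without isotropy, they still decide whether logarithmic messages suffice in boundedly many rounds.

The sharp constant for anisotropic losses remains open, and our lower bounds give no rate for the $o(1)$ term. They also require heterogeneity. With identically distributed workers and a polynomially accurate initial estimate, one Newton round can give root-$N$ inference even for a loss of infinite rank (Anonymous, 2026).

## A Finite Rank and Verification of the Examples

### A.1 Proof of the finite-rank proposition

*Proof.* Choose $Q$ with $r_Q=r$, and an $r$-dimensional subspace $\mathcal V_0\subset\mathcal V$ on which $J_Q(0)$ is injective. Reduce $\Theta$ so that injectivity persists and $r_1(\cdot),\dots,r_{Q+1}(\cdot)$ are constant. Since $r_{Q+1}=r$, each $\phi\in\mathcal V$ determines a unique smooth map $a:\Theta\to\mathcal V_0$ with $J_{Q+1}(\theta)\{\phi-a(\theta)\}=0$.

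Differentiate $J_Q(\theta)\{\phi-a(\theta)\}=0$. The derivative falling on $J_Q$ produces entries of $J_{Q+1}(\theta)\{\phi-a(\theta)\}$, which vanish. Hence $J_Q(\theta)\partial_ia(\theta)=0$, so $a$ is constant. The function $\phi-a$ has zero gradient and vanishes at zero. Thus $\mathcal V=\mathcal V_0$ on $\Theta$.

The coefficients in (2.2) are linear functions of $J_Q(0)\{\ell(\cdot;z)-\ell(\cdot;z_0)\}$, so they are bounded and measurable. The converse follows from $r_q\le\dim\mathcal V$. □

### A.2 Invariant losses

The space $\mathcal S_q(\theta)$ consists of leading Taylor coefficients, so it is a chart-independent space of forms on $T_\theta\mathcal M$. The group preserves $\mathcal V$ modulo constants and carries $\mathcal S_q(\theta)$ isometrically to $\mathcal S_q(g\theta)$. The ranks are therefore constant.

In an orthonormal frame, the left side of (2.1) is a quadratic form of trace $h_q$ that is invariant under the stabilizer. Irreducibility makes it scalar. Irreducibility also gives $h_1\in\{0,d\}$. If $h_1=0$, all the functions $\ell(\cdot;z)$ agree up to constants. By invariance, their gradient has constant norm, hence vanishes everywhere because $\nabla F_\circ(0)=0$. This contradicts $\nabla^2F_\circ(0)\succ0$.

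*Proof of Proposition 3.4.* Let $\mathcal A$ be the span of the constants and the functions $\theta\mapsto\int a(g)F_P(g^{-1}\theta)\,dg$, where $a$ is continuous and $dg$ is Haar measure. By transitivity, adding a constant to $a$ adds a constant to this function. Every element of $\mathcal A$ is therefore a constant plus a positive multiple of a risk, and its local minimizers are global.

Every risk is a $C^2$ limit of elements of $\mathcal A$. Approximating $F_\circ$ gives $F\in\mathcal A$ with a nondegenerate local minimizer $p$. If $\phi\in\mathcal A$ and $J_2(p)\phi=0$, then $p$ is a local, hence global, minimizer of $F+t\phi$ for every real $t$. This forces $\phi$ to be constant.

Thus $\mathcal A$ is finite-dimensional, so it is closed and contains every $\ell(\cdot;z)$. Since $\mathcal A$ is invariant, $J_2$ is injective on it modulo constants at every point. □

### A.3 Specific models

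For PCA, $\mathcal V$ consists, modulo constants, of the functions $U\mapsto-\operatorname{tr}(U^{\mathsf T}\Sigma U)/2$ with $\Sigma$ symmetric. In a basis adapted to $U$, the gradient is $-\Sigma_{21}$ and the Hessian is $K\mapsto K\Sigma_{11}-\Sigma_{22}K$. Both vanish exactly when $\Sigma$ is scalar, in which case the function is constant. This is the recovery identity of Anonymous (2026), and it gives the stated ranks. The stabilizer $O(k)\times O(D-k)$ acts irreducibly on $\mathbb R^{(D-k)\times k}$.

For least squares, $\mathcal V$ is the space of polynomials of degree at most two that vanish at zero.

In gnomonic coordinates, quartic forms on $S^d$ are the functions $g(v)/(1+\|v\|^2)^2$ with $\deg g\le4$. This space contains the constants and is mapped bijectively onto the Taylor polynomials of degree at most four. Hence $\mathcal S_q$ is full for $q\le4$ and zero afterwards.

For the logistic loss $\log(1+e^{-\langle\theta,z\rangle})$, a finite-dimensional span near any center would extend analytically to $\mathbb R^d$. This is impossible, because the Taylor coefficients at the origin include monomials in $z$ of unbounded degree. By Proposition 2.4, $r=\infty$ at every center satisfying the assumptions.

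For the spherical mean, an affine relation among derivatives at $\theta$ that holds for $z$ in a cap extends analytically to all $z\ne-\theta$. Rotational symmetry then gives constant ranks. A linear relation, modulo constants, among the functions $\ell(\cdot;z_i)$ for distinct $z_i$ extends to the connected set $S^d\setminus\{-z_1,-z_2,\dots\}$. Only the $i$th function fails to be differentiable at $-z_i$, so the relation is trivial. Hence $r=\infty$.

## B Supporting Results on Polynomials and Convex Bodies

A *body* is a compact, convex, origin-symmetric set with nonempty interior in a given Euclidean space. We write $\mathbb B$ for the unit ball and $\operatorname{vol}$ for volume in that space, with volume one in dimension zero. By John's theorem, the ellipsoid $M\mathbb B$ of largest volume in a body $T\subset\mathbb R^\rho$ satisfies $T\subset\sqrt\rho\,M\mathbb B$. We take $M$ positive definite.

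We use two consequences of the Brunn–Minkowski inequality. Central sections are largest, so for a subspace $E$,

$$\operatorname{vol}T\le\operatorname{vol}(T\cap E)\operatorname{vol}(\operatorname{proj}_{E^\perp}T).\tag{B.1}$$

For bodies $S,S'\subset\mathbb B$, the function $y\mapsto\operatorname{vol}\{S\cap(S'+y)\}$ is largest at zero and vanishes outside $2\mathbb B$. Integrating it gives

$$\operatorname{vol}(S\cap S')\ge\operatorname{vol}S\,\operatorname{vol}S'/\operatorname{vol}(2\mathbb B).\tag{B.2}$$

Let $\mathcal G$ be the space of polynomials on $\mathbb R^\rho$ of degree at most $k\ge1$. Put $\nu=\dim\mathcal G$ and $\|g\|_Y=\sup_Y|g|$. The Remez inequality of Brudnyi and Ganzburg (1973) states that, for a cube $I$ and a measurable $Y\subset I$ of positive volume,

$$\|g\|_I\le(4\rho\operatorname{vol}I/\operatorname{vol}Y)^k\|g\|_Y,\qquad g\in\mathcal G.\tag{B.3}$$

### B.1 Tangent bodies

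For a bounded measurable $Y$ of positive volume, define

$$T_Y(y)=\{\xi\in\mathbb R^\rho:|\nabla g(y)\cdot\xi|\le\|g\|_Y\text{ for all }g\in\mathcal G\}.$$

This is a body. It varies continuously with $y$ and shrinks when $Y$ shrinks. The next lemma is a first-order form of the geometric differential inequalities of Gressman (2019).

**Lemma B.1.** *We have $\int_Y\{\operatorname{vol}T_Y(y)\}^{-1}dy\le C(\rho,k)$.*

*Proof.* Choose $g_1,\dots,g_\nu$ in the unit ball of $\|\cdot\|_Y$ with maximal determinant. By Cramer's rule, every element of that ball has coefficients in $[-1,1]$ in this basis.

For each $y$, choose $\rho$ of the gradients $\nabla g_i(y)$ with maximal absolute determinant $\Delta(y)>0$. Every other $\nabla g_i(y)$ is a combination of these with coefficients in $[-1,1]$. Hence $T_Y(y)$ contains all $\xi$ with $|\nabla g_i(y)\cdot\xi|\le1/(\rho\nu)$ for the chosen indices. It follows that $\{\operatorname{vol}T_Y(y)\}^{-1}\le C\Delta(y)$.

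Any fixed $\rho$ basis polynomials map $Y$ into $[-1,1]^\rho$. By Bézout's theorem, each value has at most $k^\rho$ preimages with nonzero Jacobian. By the area formula, the integral of the absolute Jacobian over $Y$ is at most $(2k)^\rho$. Summing over the choices of polynomials bounds $\int_Y\Delta$. □

### B.2 Regular partitions

Given $\sigma,\delta\in(0,1)$, call a set $Y$ of positive volume *regular* if

$$\operatorname{vol}\{y\in Y:|g(y)|<\sigma\|g\|_Y\}\le\delta\operatorname{vol}Y\qquad\text{for every }g\in\mathcal G.\tag{B.4}$$

By (B.3), all cubes are regular once $\sigma$ is small.

**Lemma B.2.** *Fix $\rho,k,\delta$ and $a>0$. There is a constant $C$ such that, for all small $\sigma$, every measurable $X\subset[-1,1]^\rho$ with $\operatorname{vol}X\ge\sigma^a$ splits into at most $C$ regular sets and a remainder of volume at most $\delta\operatorname{vol}X$.*

*Proof.* Let $V(Y)$ be the volume of the unit ball of $\|\cdot\|_Y$ in $\mathcal G$. By (B.3), for $Y\subset[-1,1]^\rho$,

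$$c\le V(Y)\le C(\operatorname{vol}Y)^{-k\nu}.$$

If $Y$ is not regular, there are $g$ with $\|g\|_Y=1$ and $Y'\subset Y$ with $\operatorname{vol}Y'>\delta\operatorname{vol}Y$ and $\|g\|_{Y'}\le\sigma$. The unit ball for $Y'$ contains the unit ball for $Y$ and the points $\pm g/\sigma$. Take the central section of the ball for $Y$ parallel to a supporting hyperplane at $g$. By (B.1), the double cone over this section with vertices $\pm g/\sigma$ has volume at least $V(Y)/(\nu\sigma)$. Thus $V(Y')\ge V(Y)/(\nu\sigma)$.

Starting from a set of volume at least $\delta\sigma^a$, a chain of $i$ such steps would give

$$c(\nu\sigma)^{-i}\le C(\delta^{i+1}\sigma^a)^{-k\nu}.$$

For $i=\lfloor ak\nu\rfloor+1$, this fails when $\sigma$ is small. Every such set therefore contains a regular subset of relative volume at least $\delta^i$. Remove these subsets from $X$ until at most $\delta\operatorname{vol}X$ remains. There are at most $\delta^{-i-1}$ removals. □

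### B.3 A determinant inequality

The following is a tensor version of the determinant inequality behind geometric Brascamp–Lieb inequalities (see Barthe, 1998).

**Lemma B.3.** *Let $\mathcal S$ be a space of symmetric $q$-linear forms with orthonormal basis $f_1,\dots,f_h$. Define the symmetric matrix $\Omega$ by $v^{\mathsf T}\Omega v=\sum_i\|f_i(v,\cdot,\dots,\cdot)\|^2$. For positive-definite $U_1,\dots,U_q$,*

$$\log_2\operatorname{vol}\{f\in\mathcal S:\|(U_1\otimes\dots\otimes U_q)f\|\le1\}\le C_h-\sum_{a=1}^q\operatorname{tr}(\Omega\log_2U_a).$$

*Proof.* Put $\mathsf Q=U_1^2\otimes\dots\otimes U_q^2$, and choose the basis $f_i$ to diagonalize the quadratic form of $\mathsf Q$ on $\mathcal S$. The volume is $\operatorname{vol}\mathbb B\prod_i\langle f_i,\mathsf Qf_i\rangle^{-1/2}$. Jensen's inequality in an eigenbasis of $\mathsf Q$ gives

$$\frac12\sum_i\log_2\langle f_i,\mathsf Qf_i\rangle\ge\frac12\sum_i\langle f_i,(\log_2\mathsf Q)f_i\rangle.$$

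The operator $\frac12\log_2\mathsf Q$ is the sum over $a$ of $\log_2U_a$ acting in slot $a$. Since the $f_i$ are symmetric, the right side equals $\sum_a\operatorname{tr}(\Omega\log_2U_a)$. □

## C Proof of the Upper Bound

*Proof of Theorem 3.1(a).* Fix an inner product on $\mathcal V$. Constants below are independent of $\epsilon$ and of the anchors.

*Step 1: volumes.* Write $\phi=\sum_{q\le Q}\phi_{(q)}$, where $\phi_{(q)}$ lies in the orthogonal complement of $\ker J_q(p)$ in $\ker J_{q-1}(p)$. By constant rank, the $q$th derivative at $p$ is injective on this complement, with uniformly bounded inverse. Also, $\nabla^q\phi(p)$ involves only $\phi_{(1)},\dots,\phi_{(q)}$.

Since $w_{q,t}$ is nondecreasing in $q$, induction on $q$ shows that $K_t(p)$ lies between constant multiples of $\{\phi:\|\phi_{(q)}\|\le w_{q,t}\text{ for all }q\le Q\}$. Hence

$$\operatorname{vol}K_t(p)\asymp\prod_qw_{q,t}^{h_q},\qquad\sup_{\phi\in K_t(p)}\|\phi\|\le Cw_{Q,t}\le C.\tag{C.1}$$

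*Step 2: change of anchor.* For $t\ge1$, definition (2.3) gives $w_{q+i,t}\delta_{t-1}^i\le w_{q,t}$. Apply Taylor's formula to $\nabla^q\phi$, bounding the remainder by (C.1). This yields

$$K_t(p)\subset C_2K_t(p')\qquad\text{whenever }\|p-p'\|\le C_1\delta_{t-1},\tag{C.2}$$

where $C_2$ depends on $C_1$.

*Step 3: accuracy.* We show by induction that $\|p_t-\theta_\star\|\le C\delta_t$ and that, after round $t$, every residual $F_{P_j}-\widetilde F_j$ lies in $CK_t(p_t)$. Both statements hold for $t=0$.

Given them for $t-1$, round $t$ is well defined and leaves residuals in $cK_t(p_{t-1})$. For small $c$, (C.1) puts the average of the $\widetilde F_j$ within $2\kappa$ of $F_\circ$, so it is uniformly strongly convex. By (C.2) with $p'=\theta_\star$, its gradient at $\theta_\star$ is at most $Cw_{1,t}=C\delta_t$. Hence $\|p_t-\theta_\star\|\le C\delta_t$. Applying (C.2) with $p'=p_t$ completes the induction.

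*Step 4: cost.* Since $K_t(p)\subset K_{t-1}(p)$, the packing bound gives a covering in round $t$ with at most $C\operatorname{vol}K_{t-1}(p_{t-1})/\operatorname{vol}K_t(p_{t-1})$ members. By (C.1), the report lengths telescope to

$$\sum_qh_q\log_2(1/w_{q,R})+O(1)=\Gamma_RL+O(1).$$

Replacing $\epsilon$ by $\epsilon/C$ gives the stated accuracy. □

## D Proofs of the Lower Bounds

### D.1 The error recursion of an arbitrary protocol

In the next proposition, $S_{j,q}^t$ represents the $q$th derivatives that worker $j$ has left undetermined after round $t$.

**Proposition D.1.** *Let Assumptions 2.1 and 2.2 hold and fix $Q\ge1$. Suppose that, along a sequence $\epsilon\to0$, there are $R$-round protocols of accuracy $\epsilon$ with $B_1+B_2\le\beta L$. Then there are a constant $b$, factors $\Lambda=\epsilon^{-o(1)}$, points $\theta_\epsilon\to0$, positive-definite matrices $A\to\{m\nabla^2F_\circ(0)\}^{-1}$ and bodies $S_{j,q}^t\subset\mathcal S_q(\theta_\epsilon)$ with the following properties. For small $\epsilon$, $\{j,l\}=\{1,2\}$ and $q\le Q$:*

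*(i) $\epsilon^b\mathbb B\subset S_{j,q}^R\subset\dots\subset S_{j,q}^0\subset\mathbb B$.*

*(ii) $\Lambda^{-1}\mathbb B\subset S_{j,1}^0$ and $S_{j,1}^R\subset\Lambda\epsilon\mathbb B$.*

*(iii) $\prod_{q\le Q}\operatorname{vol}S_{j,q}^R\ge\Lambda^{-1}2^{-B_j}$.*

*(iv) If $1\le t\le R$, $f\in S_{j,q}^t$ and $v_1,\dots,v_{q-1}\in AS_{l,1}^{t-1}$, then $f(v_1,\dots,v_{q-1},\cdot)\in\Lambda S_{j,1}^t$.*

*Proof.* Put $\rho=r_Q$ and $b=\beta+\rho+1$. Fix $\eta\in(0,1)$, set $\sigma=\epsilon^\eta$, and use polynomials of degree $k=\lceil2\rho b/\eta\rceil$. Thus $\sigma^k\le\epsilon^{2\rho b}$. We prove the assertions for small $\epsilon$ with $\Lambda=\sigma^{-\rho-2Q}$, and with $\theta_\epsilon$ and $A$ within $O(\sigma)$ of their limits. Letting $\eta\to0$ sufficiently slowly then gives the proposition.

A constant $\delta>0$ is chosen in Step 3. Constants $c,C$ may depend on $\eta$ and $\delta$, but not on $\epsilon$.

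*Step 1: a prior on inputs.* Choose $\phi_1,\dots,\phi_\rho\in\mathcal V$ whose images under $J_Q(0)$ are independent. Write $\phi_x=\sum_ax_a\phi_a$, and regard each $J_q(\theta)$ as a linear map of $x\in\mathbb R^\rho$. By Assumption 2.2, this subspace has the same ranks and spaces $\mathcal S_q(\theta)$ as $\mathcal V$, for $q\le Q$ and $\theta$ near zero.

Each $\phi_a$ equals $\int\ell\,d\mu_a$ for a finitely supported signed measure $\mu_a$ of total mass zero. Let $\mu=\sum_a|\mu_a|$. For $x\in I=[-\sigma,\sigma]^\rho$, define

$$P_x=\{1-\sigma\mu(\mathcal Z)\}P_\circ+\sigma\mu+\sum_ax_a\mu_a.$$

For small $\sigma$, this is a distribution in $\mathcal P$, with risk $F_{P_0}+\phi_x$. Give workers 1 and 2 the inputs $P_{x_1}$ and $P_{x_2}$, where $x_1,x_2$ are independent and uniform on $I$. Give all other workers $P_0$. Fix a seed for which the protocol succeeds with probability at least $\alpha$ under this prior.

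By the implicit function theorem, the target $\theta=\theta(x_1,x_2)$ is smooth, with derivative bounds uniform in $\sigma$, and $\theta=O(\sigma)$. Its derivative as $x_l$ moves in direction $\xi$ is

$$\dot\theta=-A\nabla\phi_\xi(\theta),\qquad A=\Big\{\sum_{i=1}^m\nabla^2F_{P_i}(\theta)\Big\}^{-1}.\tag{D.1}$$

*Step 2: refinement of the transcript.* Set $X_j^0=I$. Given the refined transcript $\pi_{t-1}$, worker $j$'s next report partitions $X_j^{t-1}$. Subdivide every part of volume at least $\epsilon^b$ by Lemma B.2. Keep smaller parts and remainders as single cells. Let $X_j^t$ be the cell containing $x_j$, and append the reports and both cell labels to form $\pi_t$. The protocol ignores the labels.

The cell $X_j^t$ is a function of $(\pi_{t-1},x_j)$. Conditional on $\pi_t$, the pair $(x_1,x_2)$ is uniform on $X_1^t\times X_2^t$. Put $T_j^t=T_{X_j^t}(x_j)$. These bodies decrease in $t$, and

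$$c\sigma\mathbb B\subset T_j^0\subset I.\tag{D.2}$$

The first inclusion follows by scaling and equivalence of norms on $\mathcal G$. The second follows by testing against coordinate functions.

For fixed $x_l$, the final cells partition $I$ into at most $C2^{B_j}$ sets. Therefore $\operatorname{vol}X_j^R\ge c\sigma^\rho2^{-B_j}\ge\epsilon^b$, except with probability $\delta$. When this holds, every part along the way was subdivided. In each round, $x_j$ falls in a remainder with probability at most $\delta$.

By Lemma B.1 and Markov's inequality, $\operatorname{vol}T_j^R\ge c\operatorname{vol}X_j^R$, except with probability $\delta$. Thus, outside an event of probability $2(R+2)\delta$, all the cells $X_j^t$ are regular and

$$\operatorname{vol}T_j^R\ge c\sigma^\rho2^{-B_j},\qquad c\epsilon^{b-1}\mathbb B\subset T_j^R.\tag{D.3}$$

The inclusion follows from the volume bound and $T_j^R\subset[-1,1]^\rho$.

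*Step 3: differentiation along tangent bodies.* Let $\psi$ be a smooth function on $I$, selected as a function of $(\pi_t,x_j)$, whose derivatives of order $k+1$ are bounded by $C$. Let $g$ be its Taylor polynomial of degree $k$ at zero. Then $\|\psi-g\|_{C^1(I)}\le C\sigma^k$.

Conditional on $(\pi_t,x_j)$, the input $x_l$ is uniform on $X_l^t$. If that cell is regular, (B.4) gives $\|g\|_{X_l^t}\le\sigma^{-1}|g(x_l)|$, except with probability $\delta$. The definition of $T_l^t$ then implies

$$|\nabla\psi(x_l)\cdot\xi|\le C\sigma^{-1}\{|\psi(x_l)|+\sigma^k\}\qquad\text{for all }\xi\in T_l^t.\tag{D.4}$$

We apply (D.4) to two families of functions of $x_l$.

First, at stage $R$, take the coordinates of $\theta(x_1,x_2)-\widetilde\theta$, with the output $\widetilde\theta$ held fixed.

Second, for $1\le t\le R$ and $1\le q<Q$, let $M\mathbb B$ be the John ellipsoid of $T_j^t$. The matrix $M$ is bounded and depends only on $(\pi_{t-1},x_j)$. Select $r_q$ rows of $J_q(\theta)$ that are independent at zero. Let $G$ be the matrix of these rows at $\theta(x_1,x_2)$, multiplied on the right by $M$. At stage $t-1$, with $M$ held fixed, take $\det(GG^{\mathsf T})$ and the entries of $G^{\mathsf T}\operatorname{adj}(GG^{\mathsf T})G$.

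The number of these functions is independent of $\delta$ and $\epsilon$. Choose $\delta$ so that all exceptional events together have probability less than $\alpha$. Fix an input pair outside these events on which the protocol succeeds. Let $\theta_\epsilon=\theta$ be its target, and define

$$E_q=\ker J_q(\theta),\qquad S_{j,q}^t=\{\nabla^q\phi_\xi(\theta):\xi\in T_j^t\cap E_{q-1}\}.$$

*Step 4: sizes and volumes.* The map $\xi\mapsto\nabla^q\phi_\xi(\theta)$ induces an isomorphism from $E_{q-1}/E_q$ onto $\mathcal S_q(\theta)$. By constant rank, it and its inverse are uniformly bounded. Hence (D.2) and (D.3) give (i) and the first part of (ii).

For the first family in Step 3, success gives $|\psi(x_l)|\le\epsilon$. Equations (D.1) and (D.4) then give $S_{l,1}^R\subset C\sigma^{-1}\epsilon\mathbb B$, which completes (ii).

Applying (B.1) along $\mathbb R^\rho=E_0\supset\dots\supset E_Q=\{0\}$ gives $\operatorname{vol}T_j^R\le C\prod_q\operatorname{vol}S_{j,q}^R$. With (D.3), this proves (iii).

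*Step 5: lowering the order.* For $G$ and $M$ as in Step 3, let

$$\Pi=G^{\mathsf T}\operatorname{adj}(GG^{\mathsf T})G/\det(GG^{\mathsf T}).$$

This is the orthogonal projection onto the row space of $G$. Every entry of its numerator is therefore at most the denominator in absolute value. By (D.3), the denominator is at least $\epsilon^{2\rho b}\ge\sigma^k$.

Let a dot denote differentiation in $x_l$ along a vector of $T_l^{t-1}$. The quotient rule and (D.4) give $\|\dot\Pi\|\le C\sigma^{-1}$. By constant rank, the selected rows have the same kernel as $J_q$, so $J_qM(\mathrm I-\Pi)=0$ identically in $x_l$. Differentiating yields

$$\dot J_qM(\mathrm I-\Pi)=J_qM\dot\Pi.$$

Take $f=\nabla^{q+1}\phi_\xi(\theta)\in S_{j,q+1}^t$, where $\xi=M\zeta\in T_j^t\cap E_q$. Then $\|\zeta\|\le\sqrt\rho$ and $\Pi\zeta=0$. The vector $\xi'=M\dot\Pi\zeta$ belongs to $C\sigma^{-1}T_j^t$ and satisfies

$$J_q\xi'=\dot J_q\xi=\big(0,\dots,0,f(\dot\theta,\cdot,\dots,\cdot)\big).$$

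The last equality holds because the derivatives of $\phi_\xi$ of orders $2,\dots,q$ vanish at $\theta$. Thus $f(\dot\theta,\cdot,\dots,\cdot)\in\sigma^{-2}S_{j,q}^t$ for small $\epsilon$. By (D.1), $\dot\theta$ ranges over all of $AS_{l,1}^{t-1}$. Iterating this inclusion down to order one proves (iv). □

In both proofs below, we relabel the workers so that workers 1 and 2 have the smallest budgets. For an optimal protocol, this gives $B_1+B_2\le2\mathsf B_R(\epsilon)$.

### D.2 Proof of the sharp constant

*Proof of Theorem 3.1(b).* Take a sequence attaining the lower limit of $\mathsf B_R(\epsilon)/L$, which is finite by part (a). Apply Proposition D.1 with $r_Q=r$. By (i), we may pass to a subsequence on which

$$-\frac{\log_2\operatorname{vol}S_{j,1}^t}{dL}\longrightarrow s_{j,t}.$$

By (i) and (ii), these limits are nondecreasing in $t$, with $s_{j,0}=0$ and $s_{j,R}\ge1$.

Fix $q$ and $t\ge1$. Let $U\mathbb B$ and $W\mathbb B$ be the John ellipsoids of $AS_{l,1}^{t-1}$ and $S_{j,1}^t$. By (iv), every $f\in S_{j,q}^R\subset S_{j,q}^t$ satisfies

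$$\|(U^{\otimes(q-1)}\otimes W^{-1})f\|\le C\Lambda.$$

Apply Lemma B.3 to $\mathcal S_q(\theta_\epsilon)$. This space converges to $\mathcal S_q(0)$ by constant rank, so Assumption 2.3 gives $\Omega=(h_q/d)\mathrm I+o(1)$. By (i), both $\log_2U$ and $\log_2W$ have norm $O(L)$. Consequently,

$$\begin{aligned}-\log_2\operatorname{vol}S_{j,q}^R&\ge\frac{h_q}{d}\{(q-1)\log_2\det U-\log_2\det W\}-o(L)\\&=h_q\{s_{j,t}-(q-1)s_{l,t-1}\}L-o(L).\end{aligned}$$

Maximize over $t$, sum over $q$ and use (iii):

$$B_j/L\ge\sum_qh_q\max_t\{s_{j,t}-(q-1)s_{l,t-1}\}-o(1).$$

Now average over $j=1,2$ and put $\bar s_t=(s_{1,t}+s_{2,t})/2$. An average of maxima is at least the maximum of the averages, so

$$\frac{B_1+B_2}{2L}\ge\sum_qh_q\max_t\{\bar s_t-(q-1)\bar s_{t-1}\}-o(1)\ge\bar s_R\Gamma_R-o(1).$$

The last inequality holds because $\bar s/\bar s_R$ is feasible in (1.1). Since $\bar s_R\ge1$, this matches part (a). □

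### D.3 Proof of the dichotomy

*Proof of Theorem 3.2.* Suppose that $r=\infty$ and that $B_1+B_2\le\beta L$ along a sequence $\epsilon\to0$.

*Step 1: choice of order.* Put $\gamma_1=1$. For $i=1,\dots,dR+1$, choose $q_i$ with $r_{q_i}>2\beta/\gamma_i$, and set $\gamma_{i+1}=\gamma_i/(2q_i)$. Apply Proposition D.1 with $Q=\max_iq_i$.

Give $\mathbb R^d$ the inner product $u^{\mathsf T}A^{-1}v$, which is uniformly equivalent to the usual one. Let $j_t$ alternate between 1 and 2, and put $\mathcal E_t=AS_{j_t,1}^t$. Let the John ellipsoid of $\mathcal E_t$ have orthonormal axes $e_{t,i}$ and semiaxes $a_{t,1}\ge\dots\ge a_{t,d}$.

Pass to a subsequence on which $L^{-1}\log_2(1/a_{t,i})\to\lambda_{t,i}$. By (i) and (ii), these limits are nonnegative, with $\lambda_{0,i}=0$ and $\lambda_{R,i}\ge1$. They include at most $dR$ positive values.

*Step 2: a fixed direction.* Fix $q\le Q$ with $h_q>0$. Choose $f\in S_{1,q}^R\cap S_{2,q}^R$ and a unit vector $v$ that maximize $\tau_q=|f(v,\dots,v)|$. By polarization, the intersection lies in a ball of radius $C\tau_q$. Equation (B.2) and (iii) therefore give

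$$\sum_{q\le Q}h_q\log_2(1/\tau_q)\le\beta L+o(L).\tag{D.5}$$

Define $\Psi(u)=Af(u,\dots,u,\cdot)/f(v,\dots,v)$. The Lagrange condition on the unit sphere gives $\Psi(v)=v$. This is where positive definiteness of the Hessian is essential. The map $\Psi$ is homogeneous of degree $q-1$, and is $C_1$-Lipschitz on the unit ball for some $C_1=C_1(d,Q)\ge1$. By (iv),

$$u\in\mathcal E_{t-1}\quad\Longrightarrow\quad\tau_q\Psi(u)\in\Lambda\mathcal E_t.\tag{D.6}$$

*Step 3: reduction to the semiaxes.* Set $\omega_t=d^{-1}(2C_1d)^{t-R}$. Let $i_t$ be the largest index $i$ with $|\langle v,e_{t,i}\rangle|\ge\omega_t$. It exists because $\omega_t\le d^{-1/2}$. Let $u_t$ be the projection of $v$ onto the first $i_t$ axes. Then $\|u_t-v\|\le d\omega_t$ and $a_{t,i_t}u_t\in\mathcal E_t$.

The coordinate of $\Psi(u_{t-1})$ along $e_{t,i_t}$ has absolute value at least $\omega_t-C_1d\omega_{t-1}=\omega_t/2$. On $\mathcal E_t$, that coordinate is at most $\sqrt d\,a_{t,i_t}$. Applying (D.6) to $a_{t-1,i_{t-1}}u_{t-1}$ gives

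$$\tau_q\,a_{t-1,i_{t-1}}^{q-1}\le C\Lambda a_{t,i_t}.$$

Pass to a further subsequence on which the indices $i_t$ are constant for each $q$. Write $\lambda_t^{(q)}=\lambda_{t,i_t}$ and

$$c_q=\max_{1\le t\le R}\{\lambda_t^{(q)}-(q-1)\lambda_{t-1}^{(q)}\}\ge0.$$

Then (D.5) implies $\sum_{q\le Q}h_qc_q\le\beta$.

*Step 4: counting scales.* Fix $i\le dR+1$. Since $r_{q_i}>2\beta/\gamma_i$, some $q\le q_i$ with $h_q>0$ has $c_q<\gamma_i/2$. The sequence $\lambda^{(q)}$ starts at zero and ends at a value of at least one. Let $t$ be the first index with $\lambda_t^{(q)}\ge\gamma_i$. Then $(q-1)\lambda_{t-1}^{(q)}>\gamma_i/2$, so

$$\gamma_{i+1}<\lambda_{t-1}^{(q)}<\gamma_i.$$

The limits from Step 1 thus meet $dR+1$ disjoint intervals of positive numbers. This is impossible, since they include at most $dR$ positive values. Hence $\mathsf B_R(\epsilon)/L\to\infty$. The equivalences follow from Proposition 2.4 and Theorem 3.1(a). □

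## E Proof of the Inference Corollary

*Proof.* For (a), representation (2.2) and the law of large numbers place every empirical distribution in $\mathcal P$ with probability tending to one. Run the protocol of Theorem 3.1(a) on these distributions with $\epsilon=N^{-1/2}/\log N$, using a default report whenever a step is undefined. This gives the stated estimate and leading cost.

In the first round, also send the empirical first and second moments of the bounded vector $(\chi_1,\dots,\chi_r)$, rounded to precision $1/\log N$. This costs $O(\log\log N)$ bits. By (2.2), the pooled Hessian and score covariance are Lipschitz functions of these moments and of the evaluation point. The Hessian is uniformly positive definite, so the reconstructed sandwich covariance has error $o_p(1)$.

For (b), suppose the infimum exceeds some $\alpha>0$ along a subsequence. A worker who knows $P_j$ can simulate its sample from the seed. The coordinator can then return any point of $\mathcal C_N$, or zero if the region is empty. This is a protocol of accuracy $\epsilon=N^{-\gamma}$, with success probability $\alpha$ and average budget at most $(c/\gamma)L$. Since $c/\gamma<\Gamma_R$, it contradicts Theorem 3.1(b) when $r<\infty$ and Theorem 3.2 when $r=\infty$. □
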